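# The Direct Algorithm for the Vertical Generalized Complementarity Problem Can Visit an Inverse-Polynomial Fraction of All Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct algorithm of Ebiefung, Habetler, Kostreva and Szanc solves a complementarity problem with a vertical block *P*-matrix of type $(m_1,\dots,m_n)$ without repeating any of its $\prod_j(m_j+1)$ bases. For every type with $m_1\ge\dots\ge m_n\ge2$, we construct a nondegenerate problem on which this bound is attained up to a factor polynomial in $n$ and independent of the block sizes. For blocks of equal size $m\ge2$, the worst-case growth rate per block is therefore exactly $m+1$, although upper triangular matrices allow only an exponentially small fraction of the bases to be visited.

## Keywords

Vertical Complementarity Problem, *P*-Matrix, Least-Index Rule, Lower Bounds

## 1. Introduction

Let $N$ be a matrix with $n$ columns whose rows are divided into $n$ blocks, of sizes $m_1,\dots,m_n$. Given $q$, the vertical generalized linear complementarity problem asks for $w$ and $z$ with

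$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{1}$$

One calls $N$ a vertical block *P*-matrix of type $(m_1,\dots,m_n)$ if every square matrix formed by taking one row from each block has positive principal minors.

Cottle and Dantzig [1] introduced the problem, and Habetler and Szanc [2] proved that its solution is unique for these matrices. Ebiefung, Habetler, Kostreva and Szanc [3] extended Murty's least-index method [4] to (1). Their direct algorithm never repeats a basis, so it visits at most $\prod_j(m_j+1)$ bases. We ask how far this bound can be lowered.

When every $m_j=1$, Murty's triangular example [5] visits all $2^n$ bases. For larger blocks, the closest published bounds that we know concern Markov decision problems with $n$ states and $k$ actions, which are instances of (1) with $m_j=k-1$. Ashutosh et al. [6] proved a bound of $\Omega(k2^n)$ for the least-index scheme with a fixed order inside each block, and $\Omega(k^{n/2})$ for a specially designed rule. Related constructions in fixed dimension are due to Fukuda and Kaluzny [7] for the criss-cross method, and to Milatz [8] for random pivoting.

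Gärtner, Morris and Rüst [9] modeled (1) by unique sink orientations of grids. Long runs are easy to arrange in that model, since parallel layers can be oriented independently. The difficulty is to obtain them from a matrix. With two blocks there is already an obstruction, the "double twist" of Felsner, Gärtner and Tschirschnitz [10], which expresses the fact that two lines cannot cross twice. We shall see that on upper triangular matrices with equal blocks of size at least two, this obstruction costs a constant factor for every pair of blocks.

In this paper, we show that general *P*-matrices avoid the exponential loss. If $m_1\ge\dots\ge m_n\ge2$, the direct algorithm can visit at least

$$\frac{1}{16\,n^{300}}\prod_{j=1}^n(m_j+1)$$

bases. We have not tried to optimize the exponent.

Making a later block restart a long run of the earlier ones is the idea of [5] and of deformed products [11]. Our use of widely spaced lines and of tangents to a parabola is also standard. The new ingredient is a switch that lets the earlier blocks alternate between two jobs. They perform their own long run, and they compute the parities that the later blocks need in order to pass through all their bases. Only $O(\log n)$ switches are required, and each costs a constant factor.

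Section 2 fixes the notation and recalls the algorithm. Section 3 contains the construction, followed by the upper bounds. Section 4 discusses what remains open.

## 2. Notation and Definitions

Put $k_j=m_j+1$ and $K_j=\lfloor m_j/2\rfloor$. Up to and including Theorem 5 we assume $m_1\ge\dots\ge m_n\ge2$, so that $K_j\ge k_j/4$.

**Definition 1.** A *system* with blocks $1,\dots,\nu$ consists of affine functions $f_{j,i}$ on $\mathbb R^\nu$, for $1\le j\le\nu$ and $1\le i\le k_j$, called *rows*. A *selection* takes one row from each block. The system is *regular* if every selection has a positive Jacobian determinant. Each selection then has a *point*, at which its rows vanish. The system is *nondegenerate* if no unselected row vanishes at any such point.

At a given point, a row is *violated* if it is negative, and a block is *solved* if the minimum of its rows is zero. A *solution* is a point at which all blocks are solved.

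Problem (1) is a system in the variables $z$. We number the rows of block $j$ in the order

$$w^j_1,\ z_j,\ w^j_2,\ \dots,\ w^j_{m_j}.$$

A selection lists the nonbasic variables of a basis. Its determinant is a principal minor of a representative submatrix of $N$, so regularity is the *P*-property. Conversely, a regular system takes the form (1), with a vertical block *P*-matrix, in the coordinates $z_j=f_{j,2}$.

In these terms, the algorithm of [3] is the following.

**Step 1:** Select $z_j$ in every block.

**Step 2:** Compute the point of the selection. Stop if no row is violated.

**Step 3:** Take the first block $j$ with a violated row. List its unselected rows as $w^j_1,\dots,w^j_{m_j}$, with $z_j$ in the place of the selected $w^j_i$ if there is one. Make the first violated row of this list the selected row of the block, and return to Step 2.

We also run Steps 2 and 3 from other selections. The only property of the choice inside a block that we need is this:

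**(R)** If $i$ is the least number of a violated row in the block, then row $i$ is chosen, provided that $i\ne2$ or that row 1 is currently selected.

**Definition 2.** A *tail* $\rho=(\rho_j,\dots,\rho_\nu)$ takes one row from each of the blocks $j,\dots,\nu$. The empty tail, with $j=\nu+1$, is allowed.

**Definition 3.** Let $\nu<n$ and $K=K_{\nu+1}$. A *family of weight $W$* on blocks $1,\dots,\nu$ is a regular system $F(t)$ with rows $f_{j,i}(x)+t\,d_{j,i}$, together with numbers $t_0<\dots<t_K$, such that:

1. each $F(t_h)$ is nondegenerate;
2. for $h=1,\dots,K$, the algorithm on $F(t_h)$, started from the selection that solves $F(t_{h-1})$, visits at least $W$ selections.

The empty system is a family of weight 1.

**Definition 4.** A set $S$ of blocks is *sparse* if:

1. every row of a block $j\in S$ has coefficient 1 on $x_j$;
2. for every block $j$, in $S$ or not, row 1 involves no variable $x_h$ with $h\in S\setminus\{j\}$;
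3. the graph on $S$, in which two blocks are adjacent when a row of one involves the variable of the other, has at most $8|S|$ edges.

**Definition 5.** Let $j<n$, $K=K_j$ and $K'=K_{j+1}$. Given $\alpha_0<\dots<\alpha_K<\alpha^*$ and $\delta>0$, choose $\lambda_0>\dots>\lambda_{K'}$ in $(\alpha^*,\alpha^*+\delta)$. For a large number $\Lambda$, put

$$e_h=\Lambda^h,\qquad \tau_h(e)=\lambda_h-(\lambda_h-\alpha_0)\frac{e}{\Lambda^{h+1}}\qquad(0\le h\le K').$$

Block $j$ is a *ladder* with variable $a$ and input $e$ if its rows are, in order,

$$a-\alpha_1,\ \dots,\ a-\alpha_K,\quad a-\tau_0(e),\ \dots,\ a-\tau_{K'}(e),$$

followed by as many copies of $a-\alpha_0$ as are needed to make $k_j$ rows. This is possible because $K+K'+1\le k_j$. The ladder is solved when $a=E(e)$, where

$$E(e)=\max\{\alpha_K,\tau_0(e),\dots,\tau_{K'}(e)\}.$$

The function $E$ is nonincreasing.

## 3. The Construction and the Bounds

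We first record how the algorithm moves. The argument is the usual sign-reversal argument for *P*-matrices [12], [13], and it includes the finiteness theorem of [3].

**Lemma 1.** Let $\rho=(\rho_j,\dots,\rho_\nu)$ be a tail of a regular system.

(a) There is exactly one point $X[\rho]$ at which the rows of $\rho$ vanish and the blocks before $j$ are solved. From any selection with tail $\rho$, the algorithm reaches $X[\rho]$ before it changes the tail.

(b) If a pivot in block $j$ changes $\rho$ to $\rho'$, then every row of block $j$ is strictly larger at $X[\rho']$ than at $X[\rho]$. Consequently, a tail that has been left never recurs.

(c) The point $X[\rho]$ is a continuous piecewise affine function of the constant terms of the rows. On each piece it is the point of one selection.

**Proof:** We use the following fact.

**(S)** Between any two distinct points, there is a block whose rows all strictly increase or all strictly decrease.

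Otherwise, each block has a convex combination of its gradients orthogonal to the difference of the points. These combinations form a singular matrix. By multilinearity its determinant is a convex combination of positive determinants, a contradiction.

The block in (S) cannot be solved at both points, nor can it have a row that vanishes at both. This gives uniqueness in (a). It also gives the strict increase in (b), since only block $j$ is eligible and the entering row rises from a negative value to zero.

The rest of (a) follows by induction on $j$, the case $j=1$ being trivial. If it holds for $j$, then every pivot in block $j$ is made at a point $X[\rho]$. While the later blocks keep their rows, a row of block $j$ that has been left is positive at all subsequent such points. Hence it does not return, and block $j$ is solved after finitely many pivots.

For (c), the constant terms for which a given selection yields $X[\rho]$ form a closed polyhedron. These finitely many polyhedra cover the space, and the corresponding affine maps agree on overlaps by uniqueness. ∎

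**Remark.** A small change in the coefficients of a nondegenerate regular system preserves regularity and all runs. Also, finitely many systems $F(t_h)$ can be made nondegenerate by an arbitrarily small common change of their constant terms, since each degeneracy confines those terms to a hyperplane. By Lemma 1(c), such a change preserves strict inequalities at the points $X[\rho]$.

Every pivot and every solved selection that we specify below is deduced from such strict inequalities, or from a run of a nondegenerate system. We may therefore make this change at the end of each construction, and we do so without further comment. It does not affect sparseness.

**Lemma 2.** For $\Lambda$ large enough, a ladder has the following properties.

(a) The number $\tau_h(e_h)$ lies in $(\alpha^*,\alpha^*+\delta)$ and exceeds every other $\tau_g(e_h)$. For $e\le e_0$, the number $\tau_0(e)$ exceeds $\alpha^*$ and every other $\tau_g(e)$.

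(b) Suppose that the ladder is a block of a regular system, that $a-\tau_{h-1}(e)$ is selected, and that $e$ is held at $e_h$, either as a parameter or by the selected row of a later block. Then $a$ takes the values $\alpha_0,\alpha_1,\dots,\alpha_K$ in succession before any later block changes.

**Proof:** For $g\ge h$ we have $\tau_g(e_h)\to\lambda_g$ as $\Lambda\to\infty$. For $g<h$ we have $\tau_g(e_h)\le\alpha_0$, with equality if $g=h-1$. The line $\tau_0$ is the steepest. This proves (a).

In (b), $a$ starts at $\alpha_0$. When $a=\alpha_i$ with $i<K$, the first violated row is row $i+1$, and (R) applies. ∎

**Lemma 3.** Let $\nu+1<n$. A family of weight $W$ on blocks $1,\dots,\nu$ extends to a family of weight $K_{\nu+1}W$ on blocks $1,\dots,\nu+1$. The new parameter has nonnegative coefficients, occurs only in block $\nu+1$, and does not occur in its first row. Sparse sets remain sparse.

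**Proof:** Make the old parameter $t$ the variable of a ladder with $\alpha_i=t_i$, using any $\alpha^*$ and $\delta$ allowed by Definition 5. Its input $e$ is the new parameter, with values $e_h$. The Jacobians are block triangular, so the system is regular.

When $e$ moves from $e_{h-1}$ to $e_h$, Lemma 2 shows that $t$ runs through $t_0,\dots,t_{K_{\nu+1}}$. Each step from $t_{i-1}$ to $t_i$ is taken with the old blocks solved, and so starts a run through at least $W$ selections. The other assertions can be read from the rows. ∎

Lemma 3 loses a constant factor for one block. The next lemma loses a constant factor for a number of blocks proportional to $|S|$.

**Lemma 4.** Suppose that a family on blocks $1,\dots,\nu$ has weight $W$ and a sparse set $S$. Let $L\ge1$ satisfy $34(L+1)\le|S|$ and $\nu+3+L<n$. Then there is a family on blocks $1,\dots,\nu+3+L$ with a sparse set of size $|S|+L$ and with weight

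$$W\,K_{\nu+1}K_{\nu+2}K_{\nu+3}\prod_{l=1}^Lk_{\nu+3+l}.$$

**Proof:** Apply Lemma 3, and let $F(t)$ be the resulting family. It has rows $f_{j,i}(x)+t\,d_{j,i}$ with $x\in\mathbb R^{\nu+1}$, parameter values $t_h$, and weight $K_{\nu+1}W$.

We add variables $a,e,y_1,\dots,y_L$, with their blocks in this order. The new parameter is $p$, with values $0,1,\dots,K_{\nu+4+L}$. The blocks of $a$ and $e$ form the switch. The $x$-blocks will perform their old run when $a$ is near 0, and compute parities when $a$ is near 1.

*Step 1: The $x$-blocks and the $y$-blocks.* By Turán's theorem [14], a graph with $r$ vertices and average degree at most 16 has an independent set of size at least $r/17$. So $S$ contains an independent set $I$ of $2(L+1)$ blocks. Call their variables $u_l,v_l$, for $1\le l\le L+1$.

Let $\gamma,\eta>0$ be small. Write $c_l=k_{\nu+3+l}$, and let $\kappa_l\in\{0,1\}$ be congruent to $c_l$ modulo 2. Define

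$$\gamma_l=\gamma^{L+2-l},\qquad s_l=\frac{u_l-v_l}{\gamma_l}\qquad(1\le l\le L+1),$$

$$\xi_l=y_l+\kappa_l\frac{1-s_{l+1}}2\quad(1\le l\le L),\qquad \xi_{L+1}=p.$$

The block of $y_l$ has the rows

$$y_l-1,\ \dots,\ y_l-(c_l-2),\quad y_l-(c_l-1)\frac{1+s_{l+1}}2,\quad y_l-(c_l-1)\frac{1-s_{l+1}}2.\tag2$$

For $\epsilon\in\{0,1\}$, let $\varphi_\epsilon(\xi)$ be the maximum of the constant $-1$ and the functions $2i\xi-i^2$ with $0\le i\le k_\nu$ and $i\equiv\epsilon\pmod2$. Since $2i\xi-i^2=\xi^2-(\xi-i)^2$,

$$\varphi_0(\xi)-\varphi_1(\xi)=(-1)^\xi\qquad(\xi=0,1,\dots,k_\nu).\tag3$$

Each maximum has at most $\lfloor k_\nu/2\rfloor+2\le k_\nu$ terms, and each block in $I$ has at least $k_\nu$ rows. For $j\in I$ we can thus choose affine functions $\ell_{j,1},\dots,\ell_{j,k_j}$, with repetitions if necessary, such that $\ell_{j,1}=-1$ and their maximum is $\varphi_0$ if $x_j$ is some $u_l$, and $\varphi_1$ if $x_j$ is some $v_l$.

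Put $\beta_{j,i}=0$ if $j\in I$ or $i=1$, and $\beta_{j,i}=1$ otherwise. Replace the rows of the $x$-blocks by

$$f_{j,i}(x)+a\Big(\beta_{j,i}-f_{j,i}(0)+\frac{d_{j,i}}{\eta}\Big)-\gamma_l\,\ell_{j,i}(\xi_l),\tag4$$

where the last term is present only when $x_j$ is $u_l$ or $v_l$.

*Step 2: Behavior for small $a$.* Fix a value of $p$ and a selection in the $y$-blocks, and use the selected rows to eliminate $y$. Then (4) becomes a system $G(a)$ in $x$.

For $l\le L$, the elimination makes $\xi_l$ an affine function of $s_{l+1}$ with coefficients independent of $\gamma$. Moreover,

$$\gamma_ls_{l+1}=\gamma(u_{l+1}-v_{l+1}).$$

So all coefficients in the last term of (4) are $O(\gamma)$, and those of $G(\eta t_h)$ differ from those of $F(t_h)$ by $O(\gamma+\eta)$.

Take $\gamma$ and $\eta$ so small that all $\eta t_h<1$ and that, for each of the finitely many values of $p$ and $y$-selections,

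**(A)** $G(a)$ is regular, and $G(\eta t_h)$ has the same signs as $F(t_h)$ at every selection.

*Step 3: Behavior near $a=1$.* For the same $p$ and $y$-selection, define *ideal values*, marked by bars, in order of decreasing $l$. Start with $\bar\xi_{L+1}=p$, put $\bar s_l=(-1)^{\bar\xi_l}$, and compute $\bar y_l$ and $\bar\xi_l$ from $\bar s_{l+1}$ and the selected row of (2).

When $s_{l+1}=\pm1$, the numbers subtracted from $y_l$ in (2) are $0,1,\dots,c_l-1$ in some order. Hence every $\bar\xi_l$ is an integer in $[0,k_\nu]$, and the ideal value of every unselected row of (2) is a nonzero integer.

We claim that the solution of $G(1)$ is

$$u_l=\gamma_l\varphi_0(\bar\xi_l),\qquad v_l=\gamma_l\varphi_1(\bar\xi_l),\qquad x_j=0\quad(j\notin I).$$

By (3), all of $s_l,y_l,\xi_l$ take their ideal values at this point. We check the rows, using Lemma 3 for the coefficients $d_{j,i}$.

- For $j\in I$, Definition 4(1) and the independence of $I$ reduce (4) to $x_j-\gamma_l\ell_{j,i}(\bar\xi_l)$. The minimum over $i$ is zero.
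- For $j\notin I$, row 1 vanishes by Definition 4(2). Every other row is at least $1-O(\gamma)$, which is positive after decreasing $\gamma$ if necessary.

This proves the claim. Now fix $\gamma$ and $\eta$. Any selection in the $x$- and $y$-blocks makes $s_1$ and all rows (2) affine functions of $a$. Let $M\ge1$ bound the absolute values of all their slopes. Lemma 1(c) gives

**(B)** At the solution of $G(a)$, the quantity $s_1$ and all rows (2) are within $M|a-1|$ of their ideal values.

*Step 4: The switch, and regularity.* Fix $0<\delta<1/(8M)$ and write $K=K_{\nu+3}$. Block $\nu+2$ is a ladder with variable $a$, input $e$, values $\alpha_h=\eta t_h$ and $\alpha^*=1$, and this $\delta$. It supplies $e_0<\dots<e_K$. Put

$$\psi=\delta e/e_K+1-a.$$

Block $\nu+3$ has the rows

$$e-e_1,\ \dots,\ e-e_K,\quad \psi-2\delta s_1,\quad \psi+2\delta s_1,\tag5$$

followed by copies of $e-e_0$. There is room because $K+2\le k_{\nu+3}$.

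Take any selection of the whole system. Its $x$- and $y$-rows have a positive Jacobian determinant with respect to $(x,y)$. Indeed, the $y$-part is the identity, and its Schur complement is a Jacobian of $G(a)$.

Eliminating $(x,y)$ makes $s_1$ an affine function of $a$ with slope $M'$, where $|M'|\le M$. In the variables $(a,e)$, the selected ladder row has gradient $(1,\theta)$ with $\theta\ge0$. The selected row of block $\nu+3$ has gradient $(0,1)$ or $(-1\mp2\delta M',\ \delta/e_K)$. The remaining determinant is thus

$$1\qquad\text{or}\qquad \delta/e_K+\theta(1\pm2\delta M'),$$

which is positive. The whole system is therefore regular.

*Step 5: Settled points.* Call $X[\rho]$ *settled* if $\rho$ is a tail beginning at block $\nu+3$. The solution is settled, and so is every point at which the algorithm pivots in block $\nu+3$ or in a $y$-block. At a settled point, $a=E(e)$ and $x$ solves $G(a)$.

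We show that at such a point

$$|a-1|\le\delta+2\delta|s_1|.\tag6$$

If a row $e-e_h$ is selected, then $1<a<1+\delta$ by Lemma 2(a). Otherwise $|\psi|=2\delta|s_1|$, and we use $a-1=\delta e/e_K-\psi$ together with the monotonicity of $E$.

Case 1: If $e\ge e_0$, then $-|\psi|\le a-1<\delta$.

Case 2: If $e<e_0$, then $0<a-1\le\delta+|\psi|$.

This proves (6). By (B), $|s_1|\le1+M|a-1|$. Hence $|a-1|\le3\delta+|a-1|/4$, so $|a-1|\le4\delta$ and $M|a-1|<1/2$. We conclude:

**(C)** At a settled point, $s_1$ and all unselected rows (2) have the strict signs of their ideal values, and $|s_1|>1/2$.

*Step 6: The $y$-blocks pass through all their selections.* Consider the run for $p\ge1$, started from a selection that solves the system for $p-1$. An *$l$-period* is a maximal stretch of this run during which the blocks of $y_l,\dots,y_L$ keep their rows. The whole run is the only $(L+1)$-period.

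We prove by downward induction that $\bar s_l$ changes sign at the start of every $l$-period, and that for $l\le L$ every $(l+1)$-period consists of $c_l$ $l$-periods. For the first period, the comparison is with the solution for $p-1$. The assertion holds for $l=L+1$ because $\bar s_{L+1}=(-1)^p$.

Just before an $(l+1)$-period, the block of $y_l$ is solved. By (C), one of the last two rows of (2) is then selected, and $\bar y_l=c_l-1$. When $\bar s_{l+1}$ changes sign, the same row gives $\bar y_l=0$. By (C) and (R), the algorithm next selects rows $1,\dots,c_l-2$ of this block in turn, and finally the remaining row. Thus $\bar y_l$ runs through $0,1,\dots,c_l-1$.

Let $o'$ and $o$ be the values of $\kappa_l(1-\bar s_{l+1})/2$ before and during the $(l+1)$-period. Then $o+o'=\kappa_l$, and the successive values of $\bar\xi_l$ are

$$c_l-1+o';\qquad o,\ o+1,\ \dots,\ o+c_l-1.$$

The sum of the first two is $c_l-1+\kappa_l$, which is odd. So the parity changes every time, and the induction is complete.

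In particular, there are $c_1\cdots c_L$ 1-periods, and $\bar s_1$ changes sign at the start of each.

*Step 7: Every 1-period is long.* Within a 1-period, call the row $\psi-2\delta\bar s_1s_1$ of (5) *high*, and the row $\psi+2\delta\bar s_1s_1$ *low*. At settled points, $\psi$ equals

$$\Psi(e)=\delta e/e_K+1-E(e).$$

This function is strictly increasing, and $|\Psi(e_h)|<\delta$ for all $h$.

If the high row is selected at a settled point, then $\Psi(e)>\delta$ by (C). Hence $e>e_K$, and all other rows of block $\nu+3$ are positive. By uniqueness in Lemma 1, the high row is the one selected whenever blocks $1,\dots,\nu+3$ are solved.

Since $\bar s_1$ changes sign, each 1-period therefore begins with the low row selected. At its first settled point, $\Psi(e)<-\delta$, so $e<e_0$. By Lemma 2(a), the selected ladder row is then $a-\tau_0(e)$.

By (R), block $\nu+3$ now selects $e-e_1,\dots,e-e_K$ in turn. When $e-e_h$ enters, the selected ladder row is $a-\tau_{h-1}(e)$. By Lemma 2(b), $a$ then runs through

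$$\eta t_0,\ \eta t_1,\ \dots,\ \eta t_{K_{\nu+2}}.$$

By (A), each of these $K_{\nu+2}$ steps starts a run of the $x$-blocks through at least $K_{\nu+1}W$ selections. So every 1-period contains at least $K_{\nu+3}K_{\nu+2}K_{\nu+1}W$ selections. With Step 6, this gives the stated weight.

*Step 8: Sparseness.* Add the $y$-blocks to $S$. Condition (1) of Definition 4 follows from (2) and (4). Condition (2) holds because $\ell_{j,1}$ is constant, the block of $a$ is not in the set, and the first row of each new block involves only its own variable.

For each $l\le L$, at most four new edges join $y_l$ to $u_l,v_l,u_{l+1},v_{l+1}$, and at most four join $\{u_l,v_l\}$ to $\{u_{l+1},v_{l+1}\}$. There are no other new edges, so condition (3) holds. ∎

**Theorem 5.** For every type with $m_1\ge\dots\ge m_n\ge2$, there is a nondegenerate problem (1) with a vertical block *P*-matrix on which the direct algorithm, started at $z=0$, visits at least

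$$\frac1{16\,n^{300}}\prod_{j=1}^n(m_j+1)$$

bases.

**Proof:** We show that for $1\le\nu<n$ there is a family on blocks $1,\dots,\nu$ with a sparse set of size at least $\nu/2$ and weight at least $k_1\cdots k_\nu/(4\nu^{300})$.

Case 1: $\nu\le413$. Apply Lemma 3 $\nu$ times, starting from the empty system. The set of all blocks is sparse, its graph being a path. The weight is at least $4^{-\nu}k_1\cdots k_\nu$. This suffices because $4^{\nu-1}\le\nu^{300}$, which is clear for $\nu\le7$ and follows from $4^{412}<8^{300}$ otherwise.

Case 2: $\nu\ge414$. Put $D=\lceil\nu/69\rceil\ge6$, $\nu_0=\nu-D$ and $L=D-3$. From $69D\le\nu+136$ we get $34(L+1)\le\nu_0/2$. So Lemma 4 applies to the family on $\nu_0$ blocks given by induction.

The new sparse set has size at least $\nu_0/2+L\ge\nu/2$. The new weight is at least $k_1\cdots k_\nu/(64\cdot4\nu_0^{300})$, and

$$(\nu/\nu_0)^{300}\ge(69/68)^{300}\ge\exp(300/69)>64.$$

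This completes the induction.

Now take the family with $\nu=n-1$, or the empty family if $n=1$, and let $W$ be its weight. Make its parameter $t$ the variable of block $n$, with rows

$$t-t_1,\quad t-t_0,\quad t-t_2,\ \dots,\ t-t_{K_n},$$

followed by copies of $t-t_0$. The system is regular. The algorithm starts with row 2, so by (R) the variable $t$ runs through $t_0,\dots,t_{K_n}$. At least $K_nW\ge k_nW/4$ selections are visited. Passing to the coordinates $z_j=f_{j,2}$ gives the required problem. ∎

We turn to upper bounds. The next lemma is a form of the obstruction in [10].

**Lemma 6.** Divide a run on a regular system with two blocks into *stretches*, during each of which block 2 keeps its row. If a stretch other than the first begins with row $i$ of block 1 and contains a pivot, then row $i$ is never selected in a later stretch.

**Proof:** Choose positively oriented affine coordinates $(\omega,\theta)$ in which $\theta$ is a row of block 2. By regularity, row $h$ of block 1 is a positive multiple of $\omega-g_h(\theta)$, with $g_h$ affine. Stretch $r$ ends at a point with $\theta=\theta_r$ and $\omega=\max_hg_h(\theta_r)$. Lemma 1(b) gives $\theta_1<\theta_2<\cdots$.

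Let $r$ be the stretch in the statement. Then $g_i$ is maximal at $\theta_{r-1}$ but, by Lemma 1(b), not at $\theta_r$. The set on which it is maximal is an interval, so it is not maximal at any $\theta\ge\theta_r$.

Suppose that stretch $r'>r$ begins with row $i'$. The affine function $g_{i'}-g_i$ is nonpositive at $\theta_{r-1}$ and positive at $\theta_{r'-1}$. Hence it is positive for all larger $\theta$.

The pivot that opens stretch $r'$ keeps row $i'$ at zero and raises a row of block 2. By (S), it increases $\theta$. Thus row $i$ is positive at the start of stretch $r'$, and it remains positive during that stretch by Lemma 1(b). ∎

**Theorem 7.** Let $N$ be a vertical block *P*-matrix with $n\ge2$ and $m_1\ge m_2$, and let $q$ be arbitrary.

(a) The direct algorithm visits at most $\big(k_1k_2-\binom{m_2}2\big)k_3\cdots k_n$ bases.

(b) Suppose that every $m_j=m\ge2$ and that $N$ is upper triangular, meaning that block $j$ involves only $z_j,\dots,z_n$. Then the algorithm visits at most $(8/9)^{\lfloor n/2\rfloor}(m+1)^n$ bases.

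**Proof:** With two blocks, there are at most $m_2$ stretches after the first. By Lemma 6, the $r$th of these that contains a pivot visits at most $k_1-r+1$ selections. A stretch without a pivot visits one. Since $m_2\le m_1$, the total is at most

$$k_1+\sum_{r=1}^{m_2}(k_1-r+1)=k_1k_2-\binom{m_2}2.$$

In general, fixing the rows of blocks $3,\dots,n$ leaves a regular system with two blocks on a suitably oriented plane. No tail recurs, so (a) follows.

In (b), once the rows of the blocks after $j+1$ are fixed, blocks $j$ and $j+1$ form a regular system in $(z_j,z_{j+1})$ on which the earlier blocks have no influence. This pair therefore passes through at most

$$(m+1)^2-\binom m2\le\frac89(m+1)^2$$

selections. Multiply over the pairs $(1,2),(3,4),\dots$, allowing $m+1$ rows for the last block if $n$ is odd. ∎

## 4. Discussion and Conclusions

Let $T(m,n)$ be the largest number of bases that the direct algorithm visits on a vertical block *P*-matrix with $n\ge2$ blocks of size $m\ge2$. Theorems 5 and 7 give

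$$\frac1{16\,n^{300}}\ \le\ \frac{T(m,n)}{(m+1)^n}\ \le\ 1-\frac{m(m-1)}{2(m+1)^2}.$$

The bound implied by [3] is thus never attained for these types, but it can be improved by at most a polynomial factor. In particular, $T(m,n)^{1/n}\to m+1$ as $n\to\infty$. For $m=1$ an upper triangular matrix gives the worst case, whereas for every $m\ge2$ such matrices fall short of it by an exponential factor.

The lower bound uses the choice inside a block only through (R). It therefore also holds for the rule that always takes the violated row of least number. Some condition on the block sizes is necessary. For $n=2$, Lemma 6 limits a run to $k_2+k_1m_1$ bases, which is only about a fraction $1/k_1$ of all bases when $m_2$ is very large.

All data in the construction can be chosen rational, but we give no bound on their length. Nor do we claim that the examples come from linear programs or Markov decision problems. It remains open whether, for fixed $m\ge2$, the fraction $T(m,n)/(m+1)^n$ stays bounded away from zero.
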